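# QUASI-POLYNOMIAL GROWTH UNDER DIAGONAL THRESHOLD PIVOTING IN INTERIOR-POINT METHODS FOR MONOTONE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior-point methods for monotone linear complementarity problems factor matrices $M+D$, where $M$ is positive semidefinite, possibly nonsymmetric, and $D$ is diagonal with positive entries of widely varying size. Suppose that the scalar or block pivots come from the diagonal and that the multipliers are at most $1/\tau$ in magnitude, where $0<\tau\le1$. We prove that, in exact arithmetic, every reduced matrix is the remaining part of $D$ plus a matrix of norm at most $(n/\tau)^{O(\log n)}\|M\|$. The bound does not depend on $D$, and the order of its exponent is sharp. By contrast, one row interchange can produce growth of order $2^n$. For scalar pivots we also bound the backward error in floating-point arithmetic, provided that the precision is high enough and that $D$ or the symmetric part of $M$ dominates the rounding errors.

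**Key words.** interior-point methods, Gaussian elimination, growth factor, threshold pivoting

**AMS subject classifications.** 65F05, 65G50, 90C33

## 1. Introduction.

Let $M$ be a real $n\times n$ matrix that is positive semidefinite, in the sense that $z^TMz\ge0$ for all $z$. Symmetry is not required. The monotone linear complementarity problem (LCP) asks for vectors $x,y\ge0$ with $y=Mx+q$ and $x^Ty=0$. A primal-dual interior-point method obtains its step from a system

$$(M+D)u=\bar r,\qquad D=\operatorname{diag}(y_1/x_1,\dots,y_n/x_n). \tag{1}$$

Near a solution, some entries of $D$ typically tend to zero and others to infinity.

Wright [12] showed that, for nondegenerate problems, Gaussian elimination with partial pivoting computes useful steps from (1) despite this ill-conditioning. He takes a moderate growth factor as a hypothesis [12, Theorem 3.2]. He also observes that partial pivoting can spread a large entry of $D$ through its column, whereas complete pivoting does not. His analysis of the elimination makes no use of the semidefiniteness of $M$. We ask how much control of the growth this property supplies.

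A row interchange can destroy semidefiniteness, while a symmetric permutation preserves it. We therefore consider pivots taken from the diagonal, in any order, subject only to the threshold test that the multipliers be at most $1/\tau$ in magnitude. Block pivots are allowed. This setting includes every run of partial pivoting that makes no interchanges. After a change of row signs, it also includes factorizations of the augmented systems of linear and convex quadratic programming by symmetric methods that bound their multipliers, such as those of Duff and Reid [3] and Ashcraft, Grimes, and Lewis [1].

For general matrices and scalar pivots, the threshold test permits growth $(1+1/\tau)^{n-1}$. Wilkinson's example [11] attains $2^{n-1}$ without any interchanges. For (1) the answer is different. Let $g(n,\tau)$ be the supremum of $\|S\|/\|M\|$ over all nonzero semidefinite $M$, all nonnegative diagonal $D$, and all admissible diagonal pivot sequences, where $S$ is a reduced matrix with the remaining entries of $D$ subtracted. We prove that

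$$\log g(n,\tau)=\Theta\bigl(\log n\,\log(n/\tau)\bigr) \tag{2}$$

for large $n$, uniformly in $0<\tau\le1$. The lower bound needs only scalar pivots.

Two lines of earlier work are closest to ours. The first concerns pivoting strategies that examine rows as well as columns. Wilkinson [11] obtained a bound $n^{O(\log n)}$ for complete pivoting from Hadamard's determinant inequality, and Foster [5] did the same for rook pivoting. Shah and Urschel [10] recently showed that complete pivoting attains this order. These upper bounds do not apply here. A pivot that passes the column test may be arbitrarily small relative to its row, as in the semidefinite matrix $\left[\begin{smallmatrix}\epsilon^2&2\epsilon\\0&1\end{smallmatrix}\right]$. Moreover, those bounds are relative to the largest entry of $M+D$, which is unbounded along the iteration. Example 1 in Section 5 shows that rook pivots alone permit exponential growth relative to $M$.

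The second line concerns elimination without pivoting. If a matrix has positive definite symmetric part $H$ and skew part $K$, Golub and Van Loan [7] bound its factors in terms of $\|H\|+\|K^TH^{-1}K\|$. See also Mathias [9] and, for quasidefinite matrices, Gill, Saunders, and Shinnerl [6]. For (1), this quantity can grow like the reciprocal of the smallest entry of $D$. Symmetric indefinite factorizations of interior-point matrices near a solution are analyzed by Forsgren, Gill, and Shinnerl [4] and Wright [13]. We know of no earlier subexponential bound under the threshold test that is independent of $D$, even for linear programming.

Our proof takes an idea from each line. Like Wilkinson and Foster, we compare determinants at different scales. The determinant we use is that of $H+K^TH^{-1}K$, the matrix behind [7, 9], after a shift of $H$ by $\theta I$. Roughly speaking, it can increase appreciably only through pivots whose size is near $\theta$, and each such increase is matched by a decrease at all much smaller shifts. The total increase available is therefore halved from one scale to the next, and only $O(\log n)$ scales can be reached.

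Section 2 states the assumptions and shows that admissible pivots exist when $\tau\le1/4$. Section 3 proves the upper bound, and Section 4 treats rounding errors. Section 5 proves the lower bound and shows that both the semidefiniteness of $M$ and the absence of row interchanges are needed.

Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\log$ is the natural logarithm. We write $e$ for the vector of ones and $e_j$ for a coordinate vector. Absolute values and the relation $\le$ apply to matrices entrywise, while $\preceq$ is the semidefinite ordering of symmetric matrices. All constants implied by order notation are absolute. Arithmetic is exact except in Section 4.

## 2. Assumptions and Basic Results.

Our first assumption concerns the data.

**ASSUMPTION 1.** *The matrix $M\ne0$ is positive semidefinite, and $D=\operatorname{diag}(d_1,\dots,d_n)$ with all $d_j\ge0$.*

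We write the reduced matrix after $k$ elimination steps as $S_k$ plus the part of $D$ that belongs to the remaining indices. Thus $S_0=M$. To take a step from $S=S_k$, we permute symmetrically so that the pivot indices come first, and partition $S$ accordingly. Let $D_1$ be the part of $D$ on the pivot indices. The pivot, the multipliers, and the next matrix are

$$P=S_{11}+D_1,\qquad L_{21}=S_{21}P^{-1},\qquad S_{k+1}=S_{22}-L_{21}S_{12}. \tag{3}$$

We denote by $J$ the columns of the identity that correspond to the pivot indices, so that $S_{11}=J^TSJ$.

**ASSUMPTION 2.** *In each step taken, $P$ is nonsingular and of order at most $b$, and every entry of $L_{21}$ has magnitude at most $1/\tau$, where $0<\tau\le1$.*

The elimination need not be carried to completion.

Principal submatrices, inverses, and Schur complements of positive semidefinite matrices are positive semidefinite whenever they exist. Since $S_{k+1}$ is a Schur complement of $S_k+JD_1J^T$, every $S_k$ is positive semidefinite. For any positive semidefinite $S$ and any $t>0$, we also have

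$$\|(S+tI)z\|^2\ge\|Sz\|^2+t^2\|z\|^2. \tag{4}$$

Hence $\|S(S+tI)^{-1}\|\le1$, and $\|(S+tI)^{-1}\|\le\|S^{-1}\|$ when $S$ is nonsingular.

The next result adapts the pivot rule of Bunch and Parlett [2]. It shows that a nonsingular $M+D$ can always be factored under Assumption 2 with $b=2$ and $\tau\le1/4$.

**LEMMA 2.1.** *Every nonsingular positive semidefinite matrix can be factored with diagonal pivots of order one or two and multipliers of magnitude at most $4$, in such a way that each pivot of order two satisfies*

$$\|P\|_F^2\le\tfrac{17}{4}\det P. \tag{5}$$

*Proof.* It suffices to describe one step on such a matrix $A$. Let $\alpha_0$ be its largest diagonal entry and $\alpha_1$ its largest off-diagonal magnitude. If $\alpha_1\le4\alpha_0$, pivot on $\alpha_0$.

Otherwise, choose $i,j$ with $|a_{ij}|=\alpha_1$, and let $P$ be the principal submatrix on these indices. Semidefiniteness gives $|a_{ij}+a_{ji}|\le2\alpha_0<\alpha_1/2$. Therefore $\det P\ge-a_{ij}a_{ji}\ge\alpha_1^2/2$. The multipliers are bounded by $\alpha_1(\alpha_0+\alpha_1)/\det P\le5/2$, and (5) follows from $\|P\|_F^2\le17\alpha_1^2/8$. ∎

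We need a bound on the multipliers that survives a shift of the pivot. Define

$$\lambda=\begin{cases}\sqrt n/\tau,&b=1,\\ 6b\sqrt n/\tau,&b>1.\end{cases} \tag{6}$$

**LEMMA 2.2.** *Under Assumptions 1 and 2, the elimination steps can be subdivided so that each resulting step satisfies*

$$\|SJ(P+tI)^{-1}\|\le\lambda\qquad\text{for all }t>0. \tag{7}$$

*Proof.* Consider a scalar step with multipliers bounded by $m\ge1$. Since $0\le S_{11}\le P$, the square of the left side of (7) is at most $1+(n-1)m^2\le nm^2$. This settles the case $b=1$.

If $b>1$, factor each pivot by Lemma 2.1, obtaining $P=L_PU_P$ after a symmetric permutation. This subdivides the step without changing its result. The new multipliers are entries of $L_P$ and $L_{21}L_P$, so they are bounded by $m=4b/\tau$. The scalar steps are covered by the first paragraph.

For a new step of order two, we use the notation (3) again. By (4) and (5),

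$$\|S_{11}(P+tI)^{-1}\|\le\|P\|_F\|P^{-1}\|\le\frac{\|P\|_F^2}{\det P}\le\frac{17}4,$$

$$\|S_{21}(P+tI)^{-1}\|=\|L_{21}P(P+tI)^{-1}\|\le m\sqrt{2(n-2)}.$$

The squares of these bounds sum to at most $2nm^2\le\lambda^2$. ∎

## 3. Bounds for the Reduced Matrices.

Let $S$ be positive semidefinite of order at most $n$, with symmetric part $H$ and skew part $K$. For $\theta>0$, define

$$\Psi_\theta(S)=2\log\det(I+S/\theta)-\log\det(I+H/\theta). \tag{8}$$

We use the abbreviations

$$B=S+\theta I,\qquad H_\theta=H+\theta I,\qquad \tilde K=H_\theta^{-1/2}KH_\theta^{-1/2}.$$

Then $B=H_\theta^{1/2}(I+\tilde K)H_\theta^{1/2}$, and (8) is the logarithm of the determinant of $(H_\theta+K^TH_\theta^{-1}K)/\theta$.

**LEMMA 3.1.** *We have*

$$\max\{0,\log(\|S\|/\theta)\}\le\Psi_\theta(S)\le2n\|S\|/\theta. \tag{9}$$

*Replacing $S$ by a principal submatrix does not increase $\Psi_\theta$.*

*Proof.* Since $\tilde K$ is skew, $\det(I+\tilde K)\ge1$. Hence

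$$\log\det(I+S/\theta)\le\Psi_\theta(S)\le2\log\det(I+S/\theta).$$

By (4), the singular values of $I+S/\theta$ lie in $[1,1+\|S\|/\theta]$, and the largest is at least $\|S\|/\theta$. This gives (9).

For the last claim, it suffices to delete the first row and column. Put $z=(1,-B_{22}^{-1}B_{21})$. Then

$$\sigma:=\frac{\det B}{\det B_{22}}=z^TBz=z^TH_\theta z,\qquad
\sigma_H:=\frac{\det H_\theta}{\det (H_\theta)_{22}}=\min_{w_1=1}w^TH_\theta w.$$

Thus $\sigma\ge\sigma_H\ge\theta$. The deletion lowers $\Psi_\theta$ by $2\log(\sigma/\theta)-\log(\sigma_H/\theta)\ge0$. ∎

For a vector $v$, let $\Psi'_\theta(S,v)$ be the derivative of $\Psi_\theta$ at $S$ in the direction $-Svv^TS$. We compare it with

$$\phi_\theta(S,v)=v^THv+(Kv)^TH_\theta^{-1}(Kv),$$

which is nonnegative and nonincreasing in $\theta$.

**LEMMA 3.2.** *The following three bounds hold:*

$$\Psi'_\theta(S,v)\le2\theta\|v\|^2-\phi_\theta(S,v), \tag{10a}$$

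$$\Psi'_\theta(S,v)\le\phi_\theta(S,v), \tag{10b}$$

$$\Psi'_\theta(S,v)\le\frac{\|Sv\|^2}{\theta}+2\|Sv\|\sqrt{\frac{v^THv}{\theta}}. \tag{10c}$$

*Proof.* Write $a=Sv=Hv+Kv$, $\bar a=S^Tv=Hv-Kv$, and $\|z\|_*^2=z^TH_\theta^{-1}z$. Note that $\|Hv\|_*^2\le v^THv$. Differentiation of (8) gives

$$\Psi'_\theta(S,v)=-2\bar a^TB^{-1}a+\bar a^TH_\theta^{-1}a. \tag{11}$$

Since $SB^{-1}S=S-\theta I+\theta^2B^{-1}$ and $B^{-1}$ is positive semidefinite,

$$\bar a^TB^{-1}a\ge v^THv-\theta\|v\|^2.$$

Also,

$$\bar a^TH_\theta^{-1}a=\|Hv\|_*^2-\|Kv\|_*^2\le v^THv-\|Kv\|_*^2.$$

Substitution in (11) proves (10a).

Next,

$$2B^{-1}-H_\theta^{-1}=H_\theta^{-1/2}\bigl[(I-\tilde K)(I+\tilde K)^{-1}\bigr]H_\theta^{-1/2},$$

and the matrix in brackets is orthogonal. Therefore $\Psi'_\theta(S,v)\le\|a\|_*\|\bar a\|_*$. We obtain (10b) from

$$\|a\|_*\|\bar a\|_*\le\tfrac12\bigl(\|a\|_*^2+\|\bar a\|_*^2\bigr)=\|Hv\|_*^2+\|Kv\|_*^2.$$

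We obtain (10c) from $\|a\|_*\le\|Sv\|/\sqrt\theta$ and $\|\bar a\|_*=\|2Hv-a\|_*\le2\sqrt{v^THv}+\|a\|_*$. ∎

We also need a bound for a finite change in $S$.

**LEMMA 3.3.** *Let $\Delta\succeq0$ be symmetric of rank at most $p$. Then $G=I+\Delta S$ is nonsingular, $S^+=SG^{-1}$ is positive semidefinite, and*

$$\Psi_\theta(S^+)\le\Psi_\theta(S)+3p\log(1+\theta\|\Delta\|).$$

*Proof.* If $Gz=0$, then $0=(Sz)^TGz=z^THz+(Sz)^T\Delta(Sz)$. This forces $\Delta Sz=0$, and so $z=0$. Thus $G$ is nonsingular. The identity $G^TS^+G=S+S^T\Delta S$ shows that $S^+$ is positive semidefinite.

Let $H^+$ be the symmetric part of $S^+$, put $\omega=1+\theta\|\Delta\|$, and define

$$W=G^T(H^++\theta I)G=H+S^T\Delta S+\theta G^TG.$$

Since $(S^++\theta I)G=(I+\theta\Delta SB^{-1})B$, the factors $\det G$ cancel in (8), leaving

$$\Psi_\theta(S^+)-\Psi_\theta(S)=2\log\bigl|\det(I+\theta\Delta SB^{-1})\bigr|-\log\det(H_\theta^{-1}W). \tag{12}$$

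The first term is at most $2p\log\omega$, because $\|SB^{-1}\|\le1$ and $\Delta$ has rank at most $p$.

For the second term, the relation $z=Gz-\Delta Sz$ and the Cauchy–Schwarz inequality give

$$\theta\|z\|^2\le\omega\bigl(\theta\|Gz\|^2+z^TS^T\Delta Sz\bigr).$$

Hence $H_\theta\preceq\omega W$, and every eigenvalue of $H_\theta^{-1}W$ is at least $1/\omega$. The quadratic forms of $W$ and $H_\theta$ agree on the null space of $\Delta S$, which has codimension at most $p$. So at most $p$ of these eigenvalues are less than $1$, and the second term in (12) is at most $p\log\omega$. ∎

We can now prove the main result.

**THEOREM 3.4.** *Suppose that Assumptions 1 and 2 hold, and let $\lambda$ be given by (6). Then every matrix $S_k$ satisfies*

$$\|S_k\|\le\rho_*\|M\|,\qquad \rho_*=2^{26}\,(n^3\lambda^2)^{\log_2n+5}. \tag{13}$$

*In particular, $\rho_*=2^{26}(n^4/\tau^2)^{\log_2n+5}$ for scalar pivots.*

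*Proof.* By Lemma 2.2, we may assume that every step satisfies (7).

We first replace a step from $S$ by a continuous path, along which a shift of the pivot decreases from $\infty$ to $0$. Define

$$S(t)=S-SJ(P+tI)^{-1}J^TS,\qquad C_t=D_1+tI.$$

Then $S(\infty)=S$, and the trailing principal block of $S(0)$ is the result of the step. Direct multiplication gives

$$S(t)J=SJ(P+tI)^{-1}C_t,\qquad J^TS(t)=C_t(P+tI)^{-1}J^TS. \tag{14}$$

For $0<t<t'\le\infty$, it follows from (14) and the resolvent identity that

$$S(t')-S(t)=S(t)\,\Delta\,S(t'),\qquad \Delta=J(C_t^{-1}-C_{t'}^{-1})J^T, \tag{15}$$

where $C_\infty^{-1}=0$ and $0\preceq\Delta\preceq I/t$. Lemma 3.3 therefore applies, with $S(t')$ and $S(t)$ in the roles of $S$ and $S^+$. Taking $t'=\infty$, we see that $S(t)$ is positive semidefinite for $t>0$, and also for $t=0$ by continuity.

For each pivot index $j$ of the step, put $v_j(t)=e_j/(d_j+t)$. By (14),

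$$\frac{dS(t)}{dt}=\sum_jS(t)\,v_j(t)v_j(t)^T\,S(t). \tag{16}$$

These vectors satisfy

$$\|v_j(t)\|\le1/t,\qquad \|S(t)v_j(t)\|\le\lambda,\qquad v_j(t)^TS(t)v_j(t)\le1/t. \tag{17}$$

The second bound follows from (14) and (7). The third holds because its left side equals $(d_j+t)^{-1}-[(P+tI)^{-1}]_{jj}$.

Now fix $k$. For each index $j$ eliminated in the first $k$ steps, let $S^{[j]}(t)$ be the path of the step that eliminates it. Summing over these indices, of which there are at most $n$, define

$$h_\theta(t)=\sum_j\Psi'_\theta\bigl(S^{[j]}(t),v_j(t)\bigr),\qquad
f(t)=\sum_j\phi_{t/n}\bigl(S^{[j]}(t),v_j(t)\bigr),\qquad
F(s)=\int_s^\infty f(t)\,dt.$$

The functions $f$ and $F$ are nonnegative and do not depend on $\theta$. Each path is smooth on $[0,\infty)$ and its derivative decays like $t^{-2}$, so $h_\theta$ is integrable. From (16) and the last claim of Lemma 3.1,

$$\Psi_\theta(S_k)\le\Psi_\theta(M)+\int_0^\infty h_\theta(t)\,dt. \tag{18}$$

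Set $\epsilon=(n\lambda)^{-2}$ and $R=n/\epsilon=n^3\lambda^2$. We divide the integral into three ranges.

For $t\ge n\theta$, we have $\phi_\theta\ge\phi_{t/n}$. By (10a) and (17), $h_\theta(t)\le2n\theta/t^2-f(t)$. Hence

$$\int_{n\theta}^\infty h_\theta(t)\,dt\le2-F(n\theta). \tag{19}$$

Since $\theta$ is arbitrary, this also shows that $F$ is finite on $(0,\infty)$.

For $t\le\epsilon\theta$, (10c) and (17) give

$$\int_0^{\epsilon\theta}h_\theta(t)\,dt\le n\int_0^{\epsilon\theta}\left(\frac{\lambda^2}{\theta}+\frac{2\lambda}{\sqrt{\theta t}}\right)dt=n\bigl(\lambda^2\epsilon+4\lambda\sqrt\epsilon\bigr)\le5. \tag{20}$$

For $\epsilon\theta\le t\le n\theta$, we have two estimates. Since $\phi_\theta\le\phi_{t/n}$ in this range, (10b) gives $h_\theta\le f$. Alternatively, we can apply Lemma 3.3 and (15) to each path, with $t=\epsilon\theta$ and $t'=n\theta$. The ranks sum to at most $n$, and $1+\theta\|\Delta\|\le1+1/\epsilon\le R$. Therefore

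$$\int_{\epsilon\theta}^{n\theta}h_\theta(t)\,dt\le\min\{F(\epsilon\theta)-F(n\theta),\ 3n\log R\}. \tag{21}$$

When $\theta\ge n\|M\|$, (9) gives $\Psi_\theta(M)\le2$. For such $\theta$, (18)–(21) combine to yield

$$\Psi_\theta(S_k)+F(n\theta)\le9+\min\{F(\epsilon\theta)-F(n\theta),\ 3n\log R\}. \tag{22}$$

Put $\theta_i=n\|M\|R^i$ and $F_i=F(n\theta_i)$ for $i\ge0$, and note that $\epsilon\theta_i=n\theta_{i-1}$. Since $\Psi_\theta\ge0$, the second term of the minimum gives $F_0-9\le3n\log R$. The first term gives

$$\Psi_{\theta_i}(S_k)+2F_i\le9+F_{i-1},\qquad i\ge1. \tag{23}$$

In particular, $F_i-9\le(F_{i-1}-9)/2$. With $i=\lceil\log_2(3n)\rceil$, we obtain $F_i\le9+\log R$. One more use of (23) shows that $\Psi_{\theta_{i+1}}(S_k)\le18+\log R$. By (9),

$$\|S_k\|\le\exp(18)\,R\,\theta_{i+1}=\exp(18)\,nR^{i+2}\|M\|.$$

The bound (13) follows from $\exp(18)<2^{26}$, $n\le R^{1/3}$, and $i<\log_2n+2.6$. ∎

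Since we may take $b\le n$, Theorem 3.4 gives the upper bound in (2).

The growth in (13) is measured against $\|M\|$, whereas [12] measures each column against its own original size. We make no claim about that ratio for a column much smaller than $\|M\|$. This distinction does not affect the use of the growth factor in [12, Section 3], where all blocks of $M$ are treated as being of order one.

## 4. Effect of Roundoff Error.

Rounding can destroy semidefiniteness, so Theorem 3.4 does not apply directly to the computed factors. We show that a small margin of definiteness, in either $M$ or $D$, is enough.

In this section the pivots are scalar, and $\rho_*$ has its value for $b=1$. Each arithmetic operation has relative error at most $\mathbf u$, with no overflow or underflow, and $\gamma_m=m\mathbf u/(1-m\mathbf u)$. We use the following result from Higham [8, Theorem 9.4]. If elimination and substitution applied to $Au=\bar r$ produce factors $\hat L,\hat U$ and a solution $\hat u$, then

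$$(A+E_0)\hat u=\bar r,\qquad |E_0|\le\gamma_{3n}|\hat L||\hat U|. \tag{24}$$

**THEOREM 4.1.** *Suppose that Assumption 1 holds. Let $\nu\ge0$ be the smallest eigenvalue of the symmetric part of $M$, put $\delta=8n^2\tau^{-1}\rho_*\mathbf u\|M\|$, and suppose that*

$$\delta\le\tfrac12\|M\|,\qquad \delta\le\nu+\tfrac12\min_jd_j. \tag{25}$$

*Let $M+D$ be formed and factored in floating-point arithmetic, with nonzero scalar diagonal pivots in any order and computed multipliers of magnitude at most $1/\tau$. Then the computed solution of (1) satisfies*

$$(M+D+E)\hat u=\bar r,\qquad |E|\le2\gamma_{3n+1}\bigl(D+n\tau^{-1}\rho_*\|M\|\,ee^T\bigr). \tag{26}$$

*Proof.* Number the indices in pivot order, and put $\beta=2\rho_*\|M\|$. We show by induction that each computed reduced matrix has the form $S+\tilde D$, where $\|S\|\le\beta$ and $\tilde D$ is diagonal with $0\le\tilde d_j\le2d_j$. This holds initially, because forming $M+D$ changes its $j$th diagonal entry by at most $\mathbf u\|M\|+\mathbf ud_j$.

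Suppose that it holds for all reduced matrices so far, and let $[a_{ij}]$ be the current one. The next step computes

$$\hat l_i=\frac{a_{i1}}{a_{11}}(1+\xi_1),\qquad a_{ij}^+=\bigl(a_{ij}-\hat l_ia_{1j}(1+\xi_2)\bigr)(1+\xi_3),\qquad i,j>1,$$

where each $\xi$ depends on the entry and has magnitude at most $\mathbf u$. This is an exact step applied to a perturbation of $[a_{ij}]$. Each entry is perturbed by at most $4\mathbf u\beta/\tau$, and a diagonal entry by a further amount of at most $2\mathbf u$ times the corresponding entry of $D$.

A perturbation of a reduced matrix is equivalent to the same perturbation of the corresponding entries of the original matrix, and it leaves the earlier multipliers unchanged. There are at most $n$ such perturbations, including the one made in forming $M+D$. The computation so far is therefore an exact elimination on $M+D+E_1+E_2$, where

$$\|E_1\|\le4n^2\mathbf u\beta/\tau=\delta,\qquad |E_2|\le2n\mathbf uD\le D/2.$$

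The last inequality follows from the first condition in (25).

Let $\sigma=\min\{\delta,\frac12\min_jd_j\}$, and regroup the perturbed matrix as the sum of

$$\tilde M=M+E_1+\sigma I,\qquad \tilde D=D+E_2-\sigma I.$$

By (25), $\tilde M$ is positive semidefinite, $\|\tilde M\|\le2\|M\|$, and $0\le\tilde D\le2D$. Theorem 3.4, whose conclusion is trivial if $\tilde M=0$, now completes the induction.

It follows that $|\hat U_{kj}|\le\beta$ for $k<j$, that $|\hat U_{jj}|\le\beta+2d_j$, and that $|\hat L_{ij}\hat U_{jj}|\le2\beta$ for $i>j$. Hence

$$|\hat L||\hat U|\le2D+(n\beta/\tau)\,ee^T.$$

We obtain (26) by applying (24) and adding the error made in forming $M+D$. ∎

In (26), each entry of $D$ suffers only a small relative perturbation and contributes nothing to the bound off the diagonal. This is the advantage that Wright [12] found for complete pivoting. Here it holds for every diagonal pivot order that passes the threshold test, with no hypothesis on the growth.

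If the iterates satisfy $x_jy_j\ge\gamma\mu$ for some $\gamma>0$, where $\mu=x^Ty/n$, then $d_j\ge\gamma\mu/x_j^2$. The second condition in (25) thus holds as long as $\gamma\mu\ge2\delta\max_jx_j^2$. It holds for all $\mu$ if $\nu\ge\delta$. Neither uniqueness nor strict complementarity is used. Turning (26) into a bound on the error in the step still requires a conditioning assumption, such as the one in [12].

## 5. Examples of Large Growth.

We now prove the lower bound in (2), which is the counterpart in our setting of the lower bound in [10]. The idea is to realize a given semidefinite matrix as a reduced matrix of a larger one with much smaller norm.

**LEMMA 5.1.** *Let $N\ge64$ be a power of two, and let $S\ne0$ be positive semidefinite of order $N$. There is a positive semidefinite matrix $A$ of order $4N$ with*

$$\|A\|\le30\,\tau\sqrt{\frac{\log N}{N}}\;\|S\|$$

*such that $3N$ scalar elimination steps in the natural order reduce $A$ to $S$. Their pivots are positive, and their multipliers have magnitude less than $1/\tau$.*

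*Proof.* Scale so that $\|S\|=1$, and write $S=H+K$ as before. For an orthogonal matrix $Q$, define

$$Z=[Z_1,Z_2,Z_3]=\bigl[-\tfrac12KQ,\ \ (I+\tfrac12K)Q,\ \ (H^{1/2}-I)Q\bigr],\qquad
T=\begin{bmatrix}I&2I&2I\\0&I&2I\\0&0&I\end{bmatrix}.$$

The matrix $T$ is positive semidefinite, since every block of its symmetric part is $I$. We have

$$Z_1Z_1^T+Z_2Z_2^T+2Z_2Z_1^T=I+K,\qquad Z_3Z_3^T+2Z_3(Z_1+Z_2)^T=H-I.$$

Adding these identities gives $ZT^TZ^T=S$. Moreover, $\|Z_i\|^2\le5/4$, $\|Z\|\le2$, and $\|T\|\le4$.

We choose $Q$ to make the entries of $Z$ small. Start from a Sylvester–Hadamard matrix, normalized to be orthogonal, and multiply its rows by independent random signs. Each entry of $Z$ is then a sum of independent signs whose squared coefficients total at most $5/(4N)$. Put $\zeta=\frac52\sqrt{(\log N)/N}<1$. By Hoeffding's inequality, a given entry has magnitude at least $\zeta$ with probability at most $2\exp(-2N\zeta^2/5)=2N^{-5/2}$. There are $3N^2$ entries, and $6/\sqrt N<1$. Some $Q$ therefore makes all entries smaller than $\zeta$ in magnitude.

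With this $Q$ and $\eta=\tau\zeta$, set

$$A=\begin{bmatrix}\eta^2T&-\eta(ZT)^T\\ \eta ZT&0\end{bmatrix}.$$

This matrix is positive semidefinite, and $\|A\|\le4\eta^2+8\eta\le12\eta$. Its leading block is upper triangular. The first $3N$ pivots thus equal $\eta^2$, the nonzero multipliers are entries of $Z/\eta$, and the reduced matrix is $ZT^TZ^T=S$. ∎

**THEOREM 5.2.** *For every $n\ge256$ and $0<\tau\le1$, there is a nonsingular positive semidefinite matrix $M$ of order $n$ with the following property. Scalar elimination in the natural order has multipliers of magnitude less than $1/\tau$ and produces a pivot $\pi$ with*

$$\log_2\frac{\pi}{\|M\|}\ge\tfrac18(\log_2n)^2+\bigl(\tfrac12\log_2n-4\bigr)\log_2\frac1\tau-O(\log n\log\log n).$$

*Proof.* Let $k=\lfloor\log_4n\rfloor$. Start with the identity matrix of order $64$, and apply Lemma 5.1 with $N=4^3,4^4,\dots,4^{k-1}$. The result has order $4^k$. All its pivots are positive, its multipliers have magnitude less than $1/\tau$, and its last pivot is $1$. Its norm is at most

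$$\prod_{j=3}^{k-1}30\,\tau\,2^{-j}\sqrt{j\log4}.$$

Extend it to order $n$ by a direct sum with a positive multiple of the identity that has no larger norm. The claim follows on taking logarithms, since $k>\frac12\log_2n-1$. ∎

Theorems 3.4 and 5.2 together prove (2). When $\tau=1$, ordinary partial pivoting makes no interchanges on the matrix of Theorem 5.2. The growth also occurs in an LCP. For $q=-Me$, the pair $(x,y)=(e,0)$ is a solution, and $D\to0$ along any positive iterates that converge to it. Because the multiplier bounds are strict, the same pivot order is eventually admissible for $M+D$, and its pivots converge to those of $M$.

Two small examples show that the hypotheses of Theorem 3.4 are needed.

*Example 1.* It is not enough for $M+D$ to be positive definite. Take $M=-ee^T$ and $d_j=2^j$. By induction, the $k$th pivot is $2^{k-1}$, all multipliers are $-1$, and $S_k=-2^kee^T$. Thus $M+D$ is symmetric positive definite and every pivot is maximal in both its row and its column, yet the growth relative to $\|M\|=n$ is exponential.

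*Example 2.* One row interchange is enough to lose the bound. For $n\ge4$, let $M_{ij}=w_i^Tw_j$, where

$$w_1=(1,0)^T,\qquad w_2=\dots=w_{n-1}=(3,1)^T,\qquad w_n=(4,4)^T.$$

Take $d_1=1/8$, $d_j=2^j$ for $1<j<n$, and any $d_n>0$. Apply partial pivoting, with ties resolved in favor of the diagonal.

The first step interchanges rows $1$ and $n$. After that step, and apart from the terms $d_j$, columns $2,\dots,n-1$ contain $-2$ in rows $2,\dots,n-1$ and $-3/2$ in the last row. Column $n$ contains $-(8+\frac34d_n)$ in rows $2,\dots,n-1$. Each later step $k<n$ has pivot $2^{k-1}$ and multipliers $-1$ and $-3/4$, so it makes no interchange and doubles all these entries. Consequently,

$$|U_{n-1,n}|=2^{n-3}\bigl(8+\tfrac34d_n\bigr).$$

This is at least $2^{n-5}$ times the largest entry, $32+d_n$, in the last column of $M+D$.

The estimate (2) is an asymptotic worst-case statement. For $\tau=1$, the explicit bound (13) falls below $2^{n-1}$ only when $n$ exceeds several hundred. For scalar pivots and fixed $\tau$, our bounds place the coefficient of $(\log_2n)^2$ in the base-two logarithm of the worst growth between $1/8$ and $4$. We have not determined its exact value.
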